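# A UNIVERSAL START MAP FOR PROBABILITY-ONE HOMOTOPIES ON PROBLEMS OF POSITIVE DEGREE AND CONTROLLED GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homotopy of Billups and Watson for nonsmooth equations and mixed complementarity problems can fail on an unbounded box, because its zero curve can escape to infinity. They suggested repairing it with a start map designed for each problem. This paper shows that, on a box with at least two unbounded coordinates, one start map serves all problems of positive degree that obey a prescribed growth bound. These can include every $C^2$ complementarity problem that is definable from polynomials and exponentials and has a bounded solution set and positive degree. From almost every admissible starting point in a prescribed ball, the zero curve is strictly feasible and reaches a solution. Lower bounds for systems of $n$ equations show that even a randomized start map cannot cover solvable problems of degree zero ($n\ge2$) or dispense with the growth bound ($n\ge3$). For semialgebraic systems with bounded zero set, positive degree, and $n\ge3$, the threshold is exact: the Jacobian of a universal start map can be kept below a given nondecreasing function $\Omega\ge1$ if and only if $\Omega$ is not polynomially bounded.

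**Key words.** homotopy methods, complementarity problems, topological degree, start maps, lower bounds.

**AMS subject classifications.** 65H20, 65H10, 90C33, 55M25

## 1. Introduction.

A probability-one homotopy leads to a solution whenever its zero curve is bounded. Billups and Watson [3] extend this principle to a nonsmooth equation $F(x)=0$ by means of a smoother $F^\mu$ and the map

$$\lambda F^{\mu(\lambda)}(x)+(1-\lambda)(x-a). \tag{1.1}$$

They prove boundedness under a global monotonicity condition, and also for mixed complementarity problems (MCPs) whose bounds are all finite. Outside these cases the curve may diverge, as it appeared to do on several of their test problems. In [3, Section 5] they propose, as future work, to remove such failures by replacing $x-a$ with a map crafted for the individual problem.

This paper determines how far that replacement can go with no knowledge of the problem. It constructs a single smooth map $P$ such that $P(x)-a$ works for all problems of positive degree that satisfy a growth bound fixed in advance. The box must have two unbounded coordinates, which a dummy variable supplies on any unbounded box. The strict feasibility proved in [3] is retained. Global monotonicity on a sphere free of zeros forces degree one, so the degree hypothesis is much weaker. The growth bound can be chosen so that it holds automatically for $C^2$ models built from polynomials, exponentials, and logarithms whose solution sets are bounded. For these models a second run handles negative degree.

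Neither hypothesis can be dropped. Every random start map fails, with probability as close to one as desired, on some solvable system of degree zero in $n\ge2$ variables, and on some smooth system of degree one in $n\ge3$ variables. For semialgebraic systems with bounded zero set, positive degree, and $n\ge3$, the construction and the lower bound meet: polynomial growth of $\nabla P$ is never enough, and any bound that is not polynomial is enough.

The closest earlier work is that of Chow, Mallet-Paret, and Yorke [6] and Alexander and Yorke [1], who turn degree arguments into curves using a homotopy that comes with the problem. Results on unbounded sets such as [16] impose conditions at infinity on the problem. The global Newton methods of [13, 15] build the path from $F$ itself and use sign conditions on its Jacobian. To the author's knowledge, no fixed start map was previously known to work under a degree hypothesis alone, even for polynomial systems with bounded zero set.

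Three ingredients are borrowed. The orientation of zero curves is classical [8, 15]. Placing a dense list of patterns on disjoint regions is the usual way to build universal functions [10]. Hiding a solution at the end of a thin tube is the device behind the query lower bounds of Hirsch, Papadimitriou, and Vavasis [11]. Those bounds, and recent ones such as [2], concern the cost of finding a solution. The bounds here concern whether the curve arrives at all.

Section 2 collects background. Section 3 constructs the start map, and Section 4 applies it to MCPs. Section 5 proves the lower bounds and the exact threshold, and Section 6 concludes.

## 2. Background.

**2.1. Notation.** Norms are Euclidean norms or the induced matrix norms, and $\mathbb S^{n-1}$ is the unit sphere. Let $\mathbb B=\{x\in\mathbb R^n\mid l\le x\le u\}$, where $-\infty\le l_i<u_i\le\infty$. Unless otherwise stated, at least two coordinates have an infinite bound. Systems of equations correspond to $\mathbb B=\mathbb R^n$.

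After a translation and a reordering, $\mathbb B=Y\times Z$, where $Y$ is a compact box (possibly with no factors) and each factor of $Z$ is $\mathbb R$, $[0,\infty)$, or $(-\infty,0]$. For $x=(y,z)$ put $r(x)=\|z\|$, and define

$$\mathbb B_r=\{x\in\mathbb B\mid r(x)\le r\},\qquad S_r=\{x\in\mathbb B\mid r(x)=r\},\qquad \Sigma=S_1.$$

The *section* $S_r$ is a compact connected $(n-1)$-manifold with corners. For $\sigma=(y,\theta)\in\Sigma$ write $\sigma^r=(y,r\theta)$. This identifies $\Sigma$ with $S_r$ and preserves the faces of $\mathbb B$. Local coordinates $w$ on the interior of $\Sigma$ are always chosen so that $(r,w)$ is positively oriented.

Fix $c\in\operatorname{int}\mathbb B$ and $R>0$. Starting points are taken from

$$A=\{a\in\operatorname{int}\mathbb B\mid\|a-c\|<R\}.$$

**2.2. Degree.** A map $h$ from a subset of $\mathbb B$ to $\mathbb R^n$ is *outward* if $h_i(x)<0$ whenever $x_i=l_i$ and $h_i(x)>0$ whenever $x_i=u_i$. It is *weakly outward* if the nonstrict inequalities hold. An outward map has no zero on $\partial\mathbb B$.

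Let $h$ be continuous, weakly outward, and zero-free on $S_r$. With $\tau=r(x)/r$, the formula $\tau h(y,z/\tau)+(1-\tau)(x-c)$ extends $h$ continuously to $\mathbb B_r$, and the extension is outward off $S_r$. Let $d(h)$ be its Brouwer degree on $\operatorname{int}\mathbb B_r$.

By linear homotopy, any weakly outward extension without zeros on $\partial\mathbb B_r$ has the same degree. Hence $d$ is unchanged by the identification of $S_r$ with $\Sigma$, and $d(x-c)=1$ when $r>r(c)$. Also, $d$ is invariant under homotopies through weakly outward zero-free maps.

**Lemma 2.1.** *Let $h$ and $h'$ be continuous, outward, zero-free maps on $S_r$ and $S_{r'}$, where $r<r'$ and $d(h)=d(h')$. Then they have a common continuous, outward, zero-free extension to $U=\{x\in\mathbb B\mid r\le r(x)\le r'\}$.*

*Proof.* Interpolate linearly in the radial variable to obtain an outward map $H$ on $U$. It has no zero on $\partial U$, and by additivity its degree on $\operatorname{int}U$ is $d(h')-d(h)=0$. Hopf's extension theorem [12, Chapter 5] states that a map of degree zero from the boundary of a compact connected oriented $n$-manifold to $\mathbb R^n\setminus\{0\}$ extends over the manifold without zeros. Apply it to $H|_{\partial U}$. Outwardness involves only the values on $\partial U$. □

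**2.3. Homotopy methods.** A *target* is a continuous map $\Phi:[0,1]\times\mathbb B\to\mathbb R^n$ that is $C^2$ on $[0,1)\times\operatorname{int}\mathbb B$ and for which $F:=\Phi(1,\cdot)$ is weakly outward. The main example is $\Phi(\lambda,x)=F^{\mu(\lambda)}(x)$. If $F$ has a bounded zero set, then $d(F|_{S_r})$ is the same for all large $r$, and is called the *degree of the problem*.

A point $a\in A$ is *admissible* if $x\mapsto\lambda\Phi(\lambda,x)+(1-\lambda)(x-a)$ is outward for each $\lambda\in[0,1)$. When $\mathbb B=\mathbb R^n$, every $a\in A$ is admissible.

**Definition 2.2.** *A start map is a $C^\infty$ map $P:\mathbb B\to\mathbb R^n$ such that*

1. *$P(x)=x$ if $\|x-c\|<R$, and $\|P(x)-c\|\ge R$ otherwise;*
2. *$P(x)-x$ is weakly outward.*

The associated homotopy on $[0,1)\times\mathbb B$ is

$$\rho_a(\lambda,x)=\lambda\Phi(\lambda,x)+(1-\lambda)(P(x)-a), \tag{2.1}$$

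and $\gamma_a$ is the component of its zero set containing $(0,a)$. As in [3], $\gamma_a$ *reaches* $\bar x$ if it accumulates at $(1,\bar x)$. In that case $F(\bar x)=0$.

**2.4. Definable functions.** A function is *definable* if its graph is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. This includes semialgebraic functions, logarithms, and real powers. Both the definable and the semialgebraic classes are closed under composition, differentiation, and taking suprema over families in the class.

Two growth facts are needed. A semialgebraic function of one variable is eventually bounded by a polynomial [4, Section 2.6]. A definable one is eventually bounded by a finite iterate of $\exp$ [7].

## 3. The start map.

**3.1. An example.** Let $\mathbb B=\mathbb R^n$ with $n$ even, and let $F^\mu(x)=F(x)=-x$. The degree is one. Yet the zero curve of (1.1) is $x=(1-\lambda)a/(1-2\lambda)$, which diverges for every $a\ne0$.

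A closed formula repairs this and all similar problems. Every rotation of $\mathbb R^n$ is a product of Givens rotations in a fixed list of coordinate planes. Let $Q(t)$ be that product with angles $\vartheta_1t,\vartheta_2t,\dots$, where the $\vartheta_i$ are rationally independent. In (2.1) use the diffeomorphism $P(x)=Q(\|x\|^2)x$.

Suppose $\Phi(\lambda,x)=Mx+o(\|x\|)$ uniformly in $\lambda$, with $\det M>0$. By Kronecker's theorem, there are arbitrarily large $r$ for which $Q(r^2)$ is as close as desired to the orthogonal polar factor of $M$. On such a sphere $P(x)^T\rho_a(\lambda,x)>0$, so the zero curve cannot cross it.

The general construction likewise offers each problem a section that its curve cannot cross. When the degree exceeds one, however, $\rho_a$ must vanish somewhere over every large section. The crossings therefore have to be made one-way.

**3.2. Barriers.** Call $S_r$ a *barrier* for $\rho_a$ if

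$$\det[\nabla_\lambda\rho_a,\ \nabla_w\rho_a]>0 \tag{3.1}$$

at every zero of $\rho_a$ in $[0,1)\times(S_r\cap\operatorname{int}\mathbb B)$. This condition involves $P$ only through its values on $S_r$.

**Proposition 3.1.** *Let $P$ be a start map and $\Phi$ a target. Suppose that $A\subset\operatorname{int}\mathbb B_r$ and that $S_r$ is a barrier for $\rho_a$ for all $a\in A$. Then for almost every admissible $a$, the set $\gamma_a$ is a simple arc in $[0,1)\times\operatorname{int}\mathbb B_r$ along which $\nabla\rho_a$ has rank $n$ and $\lambda\to1$. In particular, $\gamma_a$ reaches a zero of $F$.*

*Proof.* For admissible $a$, the map $\rho_a(\lambda,\cdot)$ is the sum of an outward map and $(1-\lambda)(P(x)-x)$. It therefore has no zero on $\partial\mathbb B$. At $\lambda=0$ its only zero is $a$, where $\nabla_x\rho_a=I$. For $0<\lambda<1$, the zeros of $\rho_a$ form the level set at $a$ of the $C^2$ map $P+\lambda\Phi/(1-\lambda)$.

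By Sard's theorem, for almost every admissible $a$ the matrix $\nabla\rho_a$ has rank $n$ on the zero set. That set is then a one-dimensional manifold, closed in $[0,1)\times\mathbb B$, whose only boundary point is $(0,a)$. Thus $\gamma_a$ is a half-open arc.

Let $T(s)$ be its unit tangent at arc length $s$, and put

$$D(s)=\det\begin{bmatrix}T^T\\ \nabla\rho_a\end{bmatrix}.$$

This never vanishes, and $D(0)=\lambda'(0)(1+\|\nabla_\lambda\rho_a\|^2)>0$. Replacing the first row by a row vector $\xi$ changes the determinant to $(\xi T)D$. Take for $\xi$ the gradient of $r(x)$, and pass to the positively oriented coordinates $(\lambda,r,w)$. Expansion along the first row gives

$$\operatorname{sign}\frac{d}{ds}r(x(s))=-\operatorname{sign}\det[\nabla_\lambda\rho_a,\ \nabla_w\rho_a].$$

At a first visit to $S_r$ the left side would be nonnegative, contrary to (3.1). So $x(s)$ stays in $\operatorname{int}\mathbb B_r$.

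It follows that $\gamma_a\cap\{\lambda\le\lambda_1\}$ is compact for each $\lambda_1<1$. A half-open arc eventually leaves each of its compact subsets, so $\lambda\to1$. □

**3.3. Finitely many barriers suffice.** For an integer $m\ge1$ and a number $L\ge1$, let $\mathcal T(m,L)$ be the class of targets such that

1. on $[0,1]\times\{x\in\mathbb B\mid m\le r(x)\le m+1\}$, the map $\Phi$ is $L$-Lipschitz and $\|\Phi\|\le L$;
2. $\|F\|\ge1/L$ on $S_m$;
3. $d(F|_{S_m})\ge1$.

The one-way crossings come from the following model. Given $\nu\in\mathbb S^{n-1}$, choose a smooth map $\beta:\mathbb R^{n-1}\to\mathbb S^{n-1}$ that equals $\nu$ outside the open unit ball and maps that ball diffeomorphically onto $\mathbb S^{n-1}\setminus\{\nu\}$, with $\det[\beta,\nabla\beta]<0$ there. For different $\nu$, use rotations of one such map. By compactness there is $\tau_0>0$, depending only on $n$, such that

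$$\det[\beta+E^1,\ \nabla\beta+E^2]<0\quad\text{if}\quad\|\beta+\nu\|\le\tfrac12\ \text{ and }\ \|E^1\|,\|E^2\|\le\tau_0. \tag{3.2}$$

**Lemma 3.2.** *Let $\mathcal T\subset\mathcal T(m,L)$, and put*

$$\varepsilon=\frac1{40L^2},\qquad K_0=\max\Big\{10R,\ 50L^3,\ \frac{2L+R}{\tau_0}\Big\}.$$

*There are smooth outward maps $g^1,\dots,g^N:\Sigma\to\mathbb S^{n-1}$ with $d(g^i)=1$ that have the following property. For each $\Phi\in\mathcal T$ there is an index $i$ such that $S_r$ is a barrier for $\rho_a$ whenever $a\in A$, $m<r<m+\varepsilon$, and*

$$P(\sigma^r)=c+Kg^i(\sigma)\ \text{ on }\Sigma,\quad\text{for a constant }K\ge K_0. \tag{3.3}$$

*Proof.* The inequality $\big\|p/\|p\|-q/\|q\|\big\|\le2\|p-q\|/\|q\|$ will be used repeatedly. It shows that the maps

$$f(\sigma)=F(\sigma^m)/\|F(\sigma^m)\|,\qquad\Phi\in\mathcal T,$$

are $2mL^2$-Lipschitz. By the Arzelà–Ascoli theorem, finitely many of them, $f^1,\dots,f^N$, form a $1/10$-net in the uniform norm.

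For each $i$, choose a smooth outward map $\hat f^i:\Sigma\to\mathbb S^{n-1}$ that is within $1/10$ of $f^i$ and equals a constant $\nu$ on a small interior coordinate patch. To obtain it, add a small multiple of $\sigma-c$ to $f^i$, smooth, flatten near one interior point, and normalize. Linear homotopy gives $d_i:=d(\hat f^i)=d(f^i)\ge1$.

Take coordinates on the patch with $\|\nabla_w\sigma\|\le2$. Inside the patch choose $d_i-1$ disjoint closed balls of a common radius

$$\delta\le\frac{\tau_0}{6(m+1)L^2}. \tag{3.4}$$

On the ball with center $w^0$, replace $\hat f^i$ by $\beta((w-w^0)/\delta)$. Call the result $g^i$. Each replacement substitutes a map of degree $-1$ for a constant map, so $d(g^i)=1$.

Now fix $\Phi\in\mathcal T$, choose $f^i$ within $1/10$ of its map $f$, and assume (3.3). Write $g=g^i$ and $b=c-a$. At a zero of $\rho_a$ over $S_r$,

$$\lambda\Phi=-(1-\lambda)(Kg+b),\qquad0.9K\le\|Kg+b\|\le1.1K. \tag{3.5}$$

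Hence $1-\lambda\le L/(0.9K)\le\varepsilon$, and

$$\|\Phi(\lambda,\sigma^r)-F(\sigma^m)\|\le2L\varepsilon=\frac1{20L}.$$

It follows that $\|\Phi\|\ge1/(2L)$ and that $\Phi/\|\Phi\|$ is within $1/10$ of $f(\sigma)$, hence within $3/10$ of $\hat f^i(\sigma)$. From (3.5),

$$(1-\lambda)K\ge\frac1{3L},\qquad\Big\|g+\frac{\Phi}{\|\Phi\|}\Big\|\le\frac{2R}K\le\frac15.$$

Therefore $\|g+\hat f^i\|\le1/2$ at the zero. Outside the balls this norm equals $2$. So the zero lies over one of the balls, at a point where $\|\beta+\nu\|\le1/2$. There,

$$\begin{aligned}
\nabla_\lambda\rho_a&=\Phi+\lambda\nabla_\lambda\Phi-b-K\beta=-K(\beta+E^1),\\
\nabla_w\rho_a&=\lambda\nabla_w\Phi+\frac{(1-\lambda)K}{\delta}\nabla\beta=\frac{(1-\lambda)K}{\delta}(\nabla\beta+E^2),
\end{aligned}$$

where $\|E^1\|\le(2L+R)/K\le\tau_0$ and $\|E^2\|\le3L\delta\cdot2(m+1)L\le\tau_0$. Now (3.2) gives (3.1). □

**3.4. The main theorem.** Fix any integer $m_0\ge2$ such that $\|x-c\|>R$ whenever $r(x)\ge m_0-1$.

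**Theorem 3.3.** *For every function $\omega:\mathbb N\to[1,\infty)$ there is a start map $P$, equal to the identity on $\mathbb B_{m_0-1}$, with the following property. Let $\Phi$ be any target that lies in $\mathcal T(m,\omega(m))$ for at least one integer $m\ge m_0$. Then for almost every admissible $a$, the set $\gamma_a$ is a simple arc along which $\nabla\rho_a$ has full rank. It stays in $[0,1)\times\operatorname{int}\mathbb B_{m+1}$ and reaches a zero of $F$.*

*Proof.* For each $m\ge m_0$, apply Lemma 3.2 to $\mathcal T(m,\omega(m))$. If this class is empty, take any one smooth outward map into $\mathbb S^{n-1}$ with $d=1$. Assign distinct radii in $(m,m+\varepsilon)$ to the finitely many maps obtained. Surround the corresponding sections by closed radial collars, disjoint from each other and from $\mathbb B_{m_0}$. The collars form a locally finite family.

Define $p(x)=x-c$ on $\mathbb B_{m_0}$. On the collar assigned to a map $g$, define $p(\sigma^r)=g(\sigma)$. All these maps have $d=1$, so Lemma 2.1 fills the gaps and gives a continuous, outward, zero-free map on $\{x\in\mathbb B\mid r(x)\ge m_0\}$. The last two properties survive locally small perturbations. Hence $p$ can be made $C^\infty$ without losing them, and without changing it on $\mathbb B_{m_0-1/2}$ or on the chosen sections.

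Choose a smooth function $\kappa\ge1$ that equals $1$ on $[0,m_0-1]$ and is at least the relevant $K_0$ at each chosen radius. By compactness of the sections, $\kappa$ can also be taken so large that, wherever $r(x)\ge m_0-1/2$,

$$\kappa(r(x))\|p(x)\|>R\quad\text{and}\quad\kappa(r(x))p(x)-(x-c)\ \text{ is outward.}$$

Set $P(x)=c+\kappa(r(x))p(x)$. On $\mathbb B_{m_0-1/2}$ one has $P(x)-x=(\kappa-1)(x-c)$, so Definition 2.2 holds everywhere.

If $\Phi\in\mathcal T(m,\omega(m))$, then by Lemma 3.2 one of the sections chosen for $m$ is a barrier for every $a\in A$. Proposition 3.1 completes the proof. □

Since $m_0$ may be arbitrarily large, (2.1) can be made to agree with (1.1) on any prescribed bounded region.

## 4. Solving mixed complementarity problems.

Let $G$ be $C^2$ on a neighborhood of $\mathbb B$. The problem $\mathrm{MCP}(G,\mathbb B)$ asks for $x\in\mathbb B$ with $\operatorname{mid}(x-l,x-u,G(x))=0$. Following [3], put $\phi_\mu(s,t)=s+t-\sqrt{s^2+t^2+\mu^2}$ and

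$$F_i^\mu(x)=\phi_\mu\big(x_i-l_i,\,-\phi_\mu(u_i-x_i,-G_i(x))\big), \tag{4.1}$$

with the convention $\phi_\mu(\infty,t)=t$. Each component of $F=F^0$ has the sign of the corresponding median. So $F$ is weakly outward, and its zeros are the solutions of the MCP. For fixed $\alpha>0$, use the target $\Phi(\lambda,x)=F^{\alpha(1-\lambda)}(x)$.

A point $a\in A$ is admissible provided that

$$\alpha^2\le2(u_i-a_i)(u_i-l_i)\quad\text{whenever }l_i\text{ and }u_i\text{ are both finite.} \tag{4.2}$$

This is the calculation in [3, Theorem 4.1]. If $x_i=l_i$, then $F_i^\mu<0$. If $x_i=u_i$, then $-\phi_\mu(0,-G_i)>0$, so $F_i^\mu>0$ when $l_i=-\infty$. When $l_i$ is finite and $0<\lambda<1$,

$$F_i^\mu\ge\phi_\mu(u_i-l_i,0)>-\frac{\mu^2}{2(u_i-l_i)}\ge-\frac{1-\lambda}{\lambda}(u_i-a_i).$$

For an MCP with a bounded solution set, the degree of Section 2.3 is the usual one [9]: the Brouwer degree of $F$, or equivalently of the median map, on a large ball, with $G|_{\mathbb B}$ extended continuously to $\mathbb R^n$. To see this, take $r$ large and consider the open set $\{(y,z)\mid\operatorname{dist}(y,Y)<1,\ \|z\|<r\}$. For small $t>0$, the map $F+t(x-c)$ has the same degree there as $F$. It is outward and has no zeros outside $\operatorname{int}\mathbb B$, so excision identifies this degree with $d(F|_{S_r})$.

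**Theorem 4.1.** *Let $\mathbb B$ have at least two unbounded coordinates. There is a start map $P$, depending only on $\mathbb B$, $c$, and $R$, with the following property. Suppose that $G$ is $C^2$ and definable, and that $\mathrm{MCP}(G,\mathbb B)$ has a bounded solution set and positive degree. Then for every $\alpha>0$ and almost every $a\in A$ satisfying (4.2), the curve $\gamma_a$ is bounded and strictly feasible, and it reaches a solution.*

*Proof.* Apply Theorem 3.3 with $\omega(m)$ equal to the $m$th iterate of $\exp$ evaluated at $m$. Since $\phi_\mu(s,t)$ is globally Lipschitz in $(s,t,\mu)$, the first two conditions defining $\mathcal T(m,L)$ hold for large $m$ with

$$L=C\Big(1+m+\max_{\mathbb B_{m+1}}(\|G\|+\|\nabla G\|)\Big)+\Big(\min_{S_m}\|F\|\Big)^{-1},$$

where $C$ depends only on $\mathbb B$ and $\alpha$. This expression is a definable function of the real variable $m$. By Section 2.4 it is less than $\omega(m)$ for all large integers $m$. The third condition holds for large $m$ by hypothesis. □

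In particular, one start map solves every polynomial complementarity problem on $\mathbb B$ that has a bounded solution set and positive degree. No monotonicity or matrix class is involved. Negative degree costs one more run.

**Corollary 4.2.** *Let $\mathbb B$ be any unbounded box, and let $G$ be $C^2$ and definable. Suppose that $\mathrm{MCP}(G,\mathbb B)$ has a bounded solution set and nonzero Brouwer degree. Append a free variable $x_{n+1}$, with either $G_{n+1}=x_{n+1}$ or $G_{n+1}=-x_{n+1}$. Then the conclusion of Theorem 4.1, for the box $\mathbb B\times\mathbb R$, holds for at least one of the two signs.*

*Proof.* Both enlarged problems have the original solutions, with $x_{n+1}=0$. By the product formula their degrees are the original degree and its negative, and one of these is positive. □

## 5. Lower bounds.

Throughout this section $\mathbb B=\mathbb R^n$. The counterexamples are $C^2$, so they need no smoothing and $\Phi=F$.

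**5.1. Random start systems.** The lower bounds allow the full freedom proposed in [3]. A *random start system* is a family of $C^1$ maps $\Gamma_a:[0,1)\times\mathbb R^n\to\mathbb R^n$, measurable in a parameter $a$ drawn from any probability space, such that

1. $\Gamma_a(0,\cdot)$ has exactly one zero $x^a$;
2. $(1-\lambda)\Gamma_a(\lambda,\cdot)\to0$ locally uniformly as $\lambda\to1$.

The system *succeeds* on $F$ if the component through $(0,x^a)$ of the zero set of $\lambda F+(1-\lambda)\Gamma_a$ reaches a zero of $F$. The probability of success is bounded below by describing events on which the system fails. These events can be expressed through minima of continuous functions over compact sets, so they are measurable.

Put $q(x)=1+\|x\|^2$. For $v\ne0$, let $\mathcal Z(a,v)$ be the zero set of $\lambda q(x)v+(1-\lambda)\Gamma_a(\lambda,x)$, and let $X(a,v)$ be its projection to $\mathbb R^n$. By condition 2, $\mathcal Z(a,v)$ has no accumulation point with $\lambda=1$. Hence $X(a,v)$ is closed.

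**Lemma 5.1.** (a) *If $F=qv$ outside a closed set $U$ that is disjoint from $X(a,v)$, then $\Gamma_a$ does not succeed on $F$.*

(b) *Let $U_0$ be a point with $n\ge2$, or a closed ray with $n\ge3$. There are a translate $U_1$ of $U_0$ and a vector $v\ne0$ such that $X(a,v)\cap U_1=\emptyset$ almost surely.*

*Proof.* (a) The zero set for $F$ is the disjoint union of the closed set $\mathcal Z(a,v)$ and a closed subset of $[0,1)\times U$. The component through $(0,x^a)$ therefore lies in $\mathcal Z(a,v)$.

(b) Among uncountably many disjoint translates, choose one, $U_1$, that contains $x^a$ with probability zero. If $x^a\notin U_1$ and $X(a,v)$ meets $U_1$, then $v$ lies in the image of $(0,1)\times U_1$ under the $C^1$ map $-(1-\lambda)\Gamma_a/(\lambda q)$. The domain has dimension less than $n$, so the image is a null set. By Fubini's theorem, almost every $v$ has the required property. □

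In the next two proofs, $e^n$ is the last coordinate vector, $\xi=(\xi',\xi_n)$, and $W$ is a matrix with $We^n=v$ and $\det W>0$. The cutoff $\chi:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. It is taken either $C^\infty$, or $C^2$ and piecewise polynomial, as needed.

**Theorem 5.2.** *Let $n\ge2$ and $\eta>0$. For every random start system there is a $C^2$ semialgebraic map $F$ on which it succeeds with probability less than $\eta$. This map has exactly two zeros, both nondegenerate, and $\|F(x)\|\to\infty$ as $\|x\|\to\infty$. Its degree is zero.*

*Proof.* Take a point $x^0$ and a vector $v$ from Lemma 5.1(b). The map

$$H(\xi)=\big(1-\chi(\|\xi\|^2)\big)e^n+\chi(\|\xi\|^2)\big(\xi',\ \xi_n^2-\tfrac14\big)$$

equals $e^n$ outside the unit ball. Its zeros are $\pm e^n/2$, and they are nondegenerate with opposite indices. Set $F(x)=q(x)WH((x-x^0)/\delta)$. By Lemma 5.1(a), success requires $\operatorname{dist}(x^0,X(a,v))\le\delta$. This distance is almost surely positive, so the probability tends to zero with $\delta$. □

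Thus the degree hypothesis of Corollary 4.2 cannot be weakened to solvability. The next result shows that the growth bound in Theorem 3.3 is also needed.

**Theorem 5.3.** *Let $n\ge3$ and $\eta>0$. For every random start system there is a $C^\infty$ map $F$ on which it succeeds with probability less than $\eta$. This map has exactly one zero, $\det\nabla F>0$ at that zero, and $\|F(x)\|\to\infty$ as $\|x\|\to\infty$.*

*The map $F$ can instead be taken $C^2$ and semialgebraic in each of the following cases:*

1. *every $\Gamma_a$ is semialgebraic;*
2. *$\Gamma_a=P(x)-a$, where $a$ has a density on $\mathbb R^n$ and $\|\nabla P(x)\|$ is bounded by a polynomial in $\|x\|$.*

*Proof.* Take a ray $\{x^0+te^n\mid t\ge0\}$ and a vector $v$ from Lemma 5.1(b). Almost surely, the continuous function

$$\Delta_a(t)=\operatorname{dist}(x^0+te^n,X(a,v))$$

is positive on $[0,\infty)$. Define

$$H(\xi)=(1-\psi)e^n+\psi\,(-\xi_1,\xi_2,\dots,\xi_{n-1},1-\xi_n),\qquad\psi=\chi(\|\xi'\|^2)\chi(1-\xi_n).$$

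This map equals $e^n$ unless $\|\xi'\|<1$ and $\xi_n>0$. A zero must satisfy $\xi'=0$ and $\psi\xi_n=1$. So the only zero is $e^n$, and the Jacobian determinant there is $1$.

Moreover, $\|H(\xi)\|\ge1/(3\xi_n)$ for $\xi_n\ge3$. This is clear if $|1-\psi\xi_n|\ge1/2$. Otherwise $1/(2\xi_n)<\psi<1$, which forces $\|\xi'\|^2>1/2$, and the first $n-1$ components give the bound.

Let $\delta:(-1,\infty)\to(0,1]$ be smooth. With $\xi=x-x^0$, set

$$F(x)=q(x)\,W\,H\big(\xi'/\delta(\xi_n),\ \xi_n\big)\quad\text{for }\xi_n>-1,$$

and $F=qv$ elsewhere. Then $F$ has a single zero, with positive Jacobian determinant, and the factor $q$ ensures that $\|F\|\to\infty$. Outside the tube $\{\xi_n\ge0,\ \|\xi'\|\le\delta(\xi_n)\}$ one has $F=qv$. By Lemma 5.1(a), the start system fails whenever

$$\Delta_a(t)>\delta(t)\quad\text{for all }t\ge0. \tag{5.1}$$

For $j=0,1,\dots$, choose $\delta_j>0$ such that $\min_{[j,j+1]}\Delta_a\le\delta_j$ has probability less than $\eta2^{-j-1}$. Any $\delta$ with $\delta\le\delta_j$ on each $[j,j+1]$ proves the first assertion.

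For the second assertion, it suffices to show that almost surely

$$\text{there is an integer }s\ge1\text{ with }\Delta_a(t)>(t+2)^{-s}\text{ for all }t\ge0. \tag{5.2}$$

Indeed, for a sufficiently large fixed $s$, the semialgebraic function $\delta(t)=(t+2)^{-s}$ then satisfies (5.1) with probability greater than $1-\eta$.

In case 1, the function $1/\Delta_a$ is continuous and semialgebraic, which gives (5.2).

In case 2, let $\|\nabla P(x)\|=O((2+\|x\|)^{s_0})$, and let $\pi$ be the orthogonal projection onto $v^\perp$. Every $x\in X(a,v)$ satisfies $\pi P(x)=\pi a$. Let $V_j$ be the set of points within $(j+2)^{-s}$ of the part $j\le t\le j+1$ of the ray. It is covered by $O((j+2)^s)$ balls of radius $2(j+2)^{-s}$. Hence $\pi P(V_j)$ has $(n-1)$-dimensional measure

$$O\big((j+2)^{s_0(n-1)-s(n-2)}\big).$$

Since $n\ge3$, these measures are summable for large $s$. By the Borel–Cantelli lemma, and because $\pi a$ has a density, almost surely $X(a,v)$ meets only finitely many $V_j$. Since $\Delta_a>0$, enlarging $s$ gives (5.2). □

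**5.2. The exact threshold for semialgebraic systems.** Take $c=0$. Call a start map *semialgebraically universal* if, for every locally Lipschitz semialgebraic target with bounded zero set $F^{-1}(\{0\})$ and positive degree, $\gamma_a$ reaches a zero of $F$ for almost every $a\in A$.

The following special case of a theorem of Chambers, Dotterrer, Manin, and Weinberger [5] will replace Lemma 2.1. For $n\ge3$ there is a constant $C_n$ such that any two $\Lambda$-Lipschitz self-maps of $\mathbb S^{n-1}$ of equal degree, with $\Lambda\ge1$, are joined by a $C_n\Lambda$-Lipschitz homotopy.

**Theorem 5.4.** *Let $n\ge3$, and let $\Omega:[0,\infty)\to[1,\infty)$ be nondecreasing. There is a semialgebraically universal start map with $\|\nabla P(x)\|\le\Omega(\|x\|)$ for all $x$ if and only if $\Omega$ is not bounded by a polynomial.*

*Proof.* Necessity is case 2 of Theorem 5.3, with $a$ uniform on $A$.

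For sufficiency, let $\mathcal S_j$ be the class of maps $F$ whose graphs are described by sign conditions on at most $j$ polynomials of degree at most $j$. Fix $j$. For an integer $m>2R+2$, put

$$L=m^j,\qquad\Lambda=2mL^2,\qquad\mathcal T=\{\Phi\in\mathcal T(m,L)\mid F\in\mathcal S_j\}.$$

Call a quantity *polynomial* if it is at most $m^s$, with $s$ depending only on $n$, $j$, and $R$. The first task is to carry out Lemma 3.2 for $\mathcal T$ with polynomial data.

Choose a $1/(40\Lambda)$-net of points $\theta\in\mathbb S^{n-1}$ and a grid of values $t\in[-1,1]$ of mesh at most $1/(40\sqrt n)$, both of polynomial size. For each $F$, record which of the inequalities

$$F_k(m\theta)>t\|F(m\theta)\|,\qquad k=1,\dots,n,$$

hold. If two members of $\mathcal T$ have the same record, their normalized maps $f$ differ by at most $1/40$ on the net, and hence by less than $1/10$ everywhere.

The class $\mathcal S_j$ has finitely many forms of description. For each form, the Tarski–Seidenberg theorem [4] shows that each inequality above is decided by the signs of boundedly many polynomials, of bounded degree, in the coefficients of the description. These bounds depend only on $n$ and $j$. A list of $M$ polynomials of bounded degree in a fixed number $D$ of variables has $O(M^D)$ sign patterns [14]. So the number of records is polynomial, and the number $N$ in Lemma 3.2 can be taken polynomial.

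Mollification and flattening at scale comparable to $1/\Lambda$ give maps $\hat f^i$ that are $O(\Lambda)$-Lipschitz and constant on a cap of radius comparable to $1/\Lambda$. Their degrees are $O(\Lambda^{n-1})$. Use a $2$-bi-Lipschitz chart on the cap. The $d_i-1$ balls then fit inside it and satisfy (3.4) with $1/\delta$ polynomial. Thus the maps $g^i$ have polynomial Lipschitz constants. The numbers $K_0$ and $1/\varepsilon$ are polynomial by their definitions.

Next, these barriers are assembled on one shell. Place $g^i$ on a collar of width $\varepsilon/(3N+3)$ centered at the radius $m+i\varepsilon/(N+1)$. Use $x/\|x\|$ where $m-1\le\|x\|\le m$ or $m+1\le\|x\|\le m+2$. All these maps have degree one, so [5] fills the gaps. The gaps have widths with polynomial reciprocals, so the result is a map $p$ into $\mathbb S^{n-1}$ with polynomial Lipschitz constant.

Using a radial cutoff, blend $p$ with a sufficiently fine mollification on a neighborhood of the gaps. This makes $p$ smooth, with $\|p\|\ge1/2$ and a polynomial derivative. It leaves $p$ unchanged on the chosen sections and near the boundary of the shell.

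Finally, multiply $p$ by a smooth radial function with polynomial derivative that is at least $m-1$, equals $\max(K_0,m+2)$ on $[m,m+1]$, and equals $\|x\|$ near the boundary of the shell. Extend by the identity. The resulting smooth map $P^{j,m}$ has the following properties:

1. it is the identity outside the shell $m-1<\|x\|<m+2$, and has norm greater than $R$ inside it;
2. for each $i$, it satisfies (3.3) on one section with $m<r<m+\varepsilon$;
3. $\|\nabla P^{j,m}\|\le m^{s(j)}$, where $s(j)$ is independent of $m$.

Because $\Omega$ is nondecreasing and not polynomially bounded, there are integers $m_j>2R+2$ with $m_{j+1}\ge m_j+4$ and $\Omega(m_j-1)\ge m_j^{s(j)}$. Let $P=P^{j,m_j}$ on the $j$th shell, and let $P$ be the identity elsewhere. This is a start map, and $\|\nabla P(x)\|\le\Omega(\|x\|)$.

Let $\Phi$ be a locally Lipschitz semialgebraic target with bounded zero set and positive degree. Its maximum norm and its Lipschitz constant on $[0,1]\times\mathbb B_{r+1}$ are semialgebraic functions of $r$, and so is $1/\min_{S_r}\|F\|$ for large $r$. All three are therefore eventually bounded by a polynomial. For large $j$ it follows that $F\in\mathcal S_j$ and $\Phi\in\mathcal T(m_j,m_j^j)$. Lemma 3.2 and Proposition 3.1 now apply. □

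## 6. Conclusions.

Divergence of the Billups–Watson curve can be prevented without designing a start map for each problem. Under a prescribed growth bound, and on a box with two unbounded coordinates, positive degree is enough for one fixed start map to give a strictly feasible curve to a solution from almost every admissible point. For definable $C^2$ complementarity problems with bounded solution sets, the growth bound can be made automatic, and two runs cover every nonzero degree.

No problem-independent start system covers all solvable systems of degree zero when $n\ge2$, or all smooth systems of degree one when $n\ge3$. For those classes, the problem-specific design proposed in [3] cannot be avoided. For semialgebraic systems with bounded zero set, positive degree, and $n\ge3$, a universal start map exists exactly when the permitted growth of its Jacobian is not polynomially bounded.

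These are existence and impossibility results. No bound on arc length or tracking cost is claimed, and it has not been checked whether the divergent test problems in [3] satisfy the hypotheses of Section 4.
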